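# Sharp Bounds on Network-Specific Spillover Effects When Other Networks Are Unobserved

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment can spread through several networks, but an experiment usually records only one. Egami (2021) showed that this biases estimates of the spillover effect specific to the recorded network, and bounded the effect using two sensitivity parameters. We derive the sharp bound under the same assumptions for Bernoulli experiments, allowing any number of unobserved networks. It improves on the original bound, and on the best bounding factor for general unmeasured confounding, by an arbitrarily large factor. We also give the sharp bound in terms of the overlap between two networks, and show that without linearity the worst-case bias scales as the square root of the overlap. Finally, we construct a finite-sample confidence interval that converges to the first bound. When unobserved ties may be directed, no valid procedure converges to a smaller interval, however it uses the data.

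## 1 Introduction

Participants in a social experiment are rarely connected in only one way. Two Facebook friends may also meet at work, and two farmers who discuss finances may also be relatives. When treating one changes the behavior of the other, researchers want to know which connection carried the effect. Egami (2021) formalized this question through the *average network-specific spillover effect* (ANSE). He showed that randomization does not remove the bias caused by an omitted network. His most general result, Theorem 4, bounds the ANSE using a mean ratio for the effect of the omitted exposure and a risk ratio for its association with the observed exposure.

That bound treats the omitted exposure as an arbitrary confounder. Yet this exposure is a function of treatments that the researcher randomized. We know how it is generated even if we do not know whose treatments it counts. In this article, we use that knowledge to determine exactly which values of the ANSE remain possible.

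Section 2 sets up the problem. In Section 3, we show that the risk ratio is an explicit function of the number of neighbors that the networks share. We also show that one hypergeometric count is least favorable among all unobserved exposures.

Section 4 contains the main results. Theorem 2 gives the sharp bound on the ANSE. Its width vanishes as the two exposure levels approach each other, whereas existing bounding factors stay constant. Theorem 3 bounds the bias by the overlap between networks, removing the linearity assumption from Egami's parametric analysis. Theorems 4 and 5 provide a confidence interval and prove that the bounds cannot be improved. Section 5 gives two illustrations.

Our analysis belongs to the literature on interference (Hudgens and Halloran 2008; Aronow and Samii 2017), particularly with misspecified exposures. Weinstein and Nevo (2023) bound the bias from using an incorrect network. Schröder et al. (2026) obtain sharp bounds from limits on a ratio of exposure propensities. Owusu and Avila Márquez (2026) bound the bias of direct effects through a total variation distance, a device we also use. These papers do not characterize the identified set of the ANSE.

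The closest results concern the method of Ding and VanderWeele (2016), on which Egami's bound rests. Sjölander (2024) gives sharp bounds for their parameters. Chen, Harhay and Li (2026) derive the sharp factor for a two-sided risk ratio, whose form goes back to Rosenbaum and Silber (2009). Dorn and Guo (2023) exploit outcome quantiles, and Zhang, Xu and Tan (2025) add a restriction on outcome means. In these models the confounder's distribution is free within the stated limits, so the extremes need not be attainable by a network. Our proofs use the comparison of experiments of Blackwell (1953), the coupling theorem of Strassen (1965), and the standard mixture method for statistical lower bounds.

## 2 Spillover Effects with Unobserved Networks

### 2.1 Setup

There are $N$ units with binary treatments $T_1,\dots,T_N$. Networks and potential outcomes are fixed. In a *Bernoulli design*, treatments are independent with a common probability $p\in(0,1)$.

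Unit $i$ has $n_i\ge1$ neighbors in the observed network $\mathcal G$, of whom a proportion $G_i$ is treated. There may be any number of unobserved networks. The vector $U_i$ lists the treated proportions in those where $i$ has a neighbor. As in Egami (2021), ties may be directed or undirected, and there are no self-ties.

A neighbor in some unobserved network is *shared* if it is also a neighbor in $\mathcal G$, and *unshared* otherwise. Let $c_i$ count the shared neighbors. In a Facebook experiment, $c_i$ is the number of Facebook friends whom $i$ also knows through another channel.

Fix an own treatment $d$ and proportions $g^H>g^L$, and put $\Delta=g^H-g^L$. Both exposures are assumed to have positive probability for every unit. For a unit of degree $n$, write $k^H=ng^H$ and $k^L=ng^L$. Let $P_i^H$ and $P_i^L$ be the laws of $U_i$ given $T_i=d$ and $G_i=g^H$ or $g^L$.

**Assumption 1 (Stratified Interference).** The outcome of unit $i$ is $Y_i(T_i,G_i,U_i)\ge0$.

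**Assumption 2 (Support).** If $P_i^L(u)>0$, then $P_i^H(u)>0$.

We maintain both assumptions. The second weakens Egami's requirement that the supports be equal.

### 2.2 Quantity of Interest

The ANSE is
$$\tau=\frac1N\sum_i\sum_u\{Y_i(d,g^H,u)-Y_i(d,g^L,u)\}P_i^L(u).\tag{1}$$

Let $w_n$ be the share of units with degree $n$, and draw $I$ uniformly from these units. Let $F_n$ be the law of $Y_I(d,g^H,U)$ when $U\sim P_I^H$, and let $\mu_n$ be its mean. Let $\theta_n$ be the mean of the same variable when $U\sim P_I^L$. Define
$$\mu^H=\sum_nw_n\mu_n,\qquad \mu^L=\frac1N\sum_i\sum_uY_i(d,g^L,u)P_i^L(u).$$
Then $\tau=\sum_nw_n\theta_n-\mu^L$. Inverse probability weighting estimates $F_n$ and $\mu^L$ without bias, so only the $\theta_n$ need bounding. The weighting estimator that ignores unobserved networks has
$$\text{Bias}=\mu^H-\mu^L-\tau.$$

### 2.3 Existing Bounds

Egami groups units into *profiles*, within which the degree and the law of $(T_i,G_i,U_i)$ are constant. With one unobserved network and Bernoulli or complete randomization, the profile is $(n_i,c_i,m_i)$, where $m_i$ is the unobserved degree. Let $\bar y_s(g,u)$ be the mean of $Y_i(d,g,u)$ in profile $s$. The two sensitivity restrictions are as follows.

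- $\mathrm{MR}\le M$ means that $\bar y_s(g,u)\le M\bar y_s(g,u')$ for all $s$, both $g$, and all $u,u'$ possible under that exposure.
- $\mathrm{RR}\le R$ means that $P_i^H\le RP_i^L$ and $P_i^L\le RP_i^H$ for all $i$.

An infinite limit imposes no restriction. Egami's Theorem 4 states that
$$\frac{\mu^H}{B}-B\mu^L\le\tau\le B\mu^H-\frac{\mu^L}{B},\qquad B=\frac{RM}{R+M-1}.\tag{2}$$
The term $\mu^L$ needs no adjustment, and Proposition 1 of Chen, Harhay and Li (2026) supplies a smaller factor. Existing results therefore give the stronger benchmark
$$\frac{\mu^H}{B_0}-\mu^L\le\tau\le B_0\mu^H-\mu^L,\qquad B_0=\frac{1+RM}{R+M}\le B.\tag{3}$$
For a general confounder, $B_0$ cannot be reduced.

## 3 Exact Formula for the Risk Ratio

Among $c$ given neighbors of a unit with degree $n$, the number treated has law
$$Q^H_{n,c}(j)=\binom{k^H}{j}\binom{n-k^H}{c-j}\Big/\binom nc$$
under the higher exposure. Define $Q^L_{n,c}$ in the same way with $k^L$. For $c\le n-k^H$, put
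$$R_n(c)=\max\left\{\frac{\binom{k^H}{c}}{\binom{k^L}{c}},\ \frac{\binom{n-k^L}{c}}{\binom{n-k^H}{c}}\right\}\quad\text{if }c\le k^L,$$
and $R_n(c)=\infty$ otherwise. This function is nondecreasing in $c$. Let $c_n(R)$ be the largest $c\le n-k^H$ with $R_n(c)\le R$.

**Theorem 1 (Risk Ratio and Least Favorable Exposure).** Consider a Bernoulli design and a unit $i$ of degree $n$.

(a) Assumption 2 holds for this unit if and only if $c_i\le n-k^H$. Its risk ratio is then exactly $R_n(c_i)$.

(b) For every $c$ with $c_i\le c\le n-k^H$, there is a probability kernel $\Gamma_i$ such that
$$P_i^H(u)=\sum_jQ^H_{n,c}(j)\Gamma_i(u\mid j),\qquad P_i^L(u)=\sum_jQ^L_{n,c}(j)\Gamma_i(u\mid j).\tag{4}$$

The proof is in Appendix A.1. The theorem has two consequences. First, $\mathrm{RR}\le R$ is equivalent to $c_i\le c_{n_i}(R)$ for all $i$. Choosing a risk ratio thus amounts to stating how many Facebook friends a person may also know offline. Second, every admissible unobserved exposure is a noisy version of the same hypergeometric count. We can therefore optimize over all unobserved networks by studying that count alone.

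## 4 Sensitivity Analysis

### 4.1 The Sharp Bound

Let $Q=(Q^H,Q^L)$ be a pair of laws on $\{0,\dots,\kappa\}$ such that $Q^H>0$ and $\ell(j)=Q^L(j)/Q^H(j)$ is nonincreasing. Appendix A.1 shows that $Q_{n,c}$ is such a pair, with $\kappa=\min(c,k^H)$. Put $\ell(\kappa+1)=0$ and
$$\delta_j=\ell(j)-\ell(j+1),\qquad t_j^H=\sum_{x\le j}Q^H(x),\qquad t_j^L=\sum_{x\le j}Q^L(x).$$
For a law $F$ on $[0,\infty)$ with finite mean $\mu$ and survival function $\bar F$, define
$$A(t)=\int_0^\infty\min\{t,\bar F(y)\}\,dy,\qquad \Psi_\beta(t)=\min\{A(t),\ M\beta\mu t,\ \mu-\beta\mu(1-t)\}.$$
When $M=\infty$, set $\Psi_\beta=A$. Finally, let
$$\theta^+(Q,F)=\max_{1/M\le\beta\le1}\sum_j\delta_j\Psi_\beta(t_j^H),\qquad
\theta^-(Q,F)=\min_{1/M\le\beta\le1}\sum_j\delta_j\{\mu-\Psi_\beta(1-t_j^H)\}.\tag{5}$$
Each is a one-dimensional, piecewise linear convex program.

**Theorem 2 (Sharp Bound on the ANSE).** Consider a Bernoulli design. Fix $M\in[1,\infty]$ and caps $c_n\le n-k^H$, and put $\theta_n^\pm=\theta^\pm(Q_{n,c_n},F_n)$.

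(a) If $\mathrm{MR}\le M$ and $c_i\le c_{n_i}$ for all $i$, then
$$\tau^-\le\tau\le\tau^+,\qquad \tau^\pm=\sum_nw_n\theta_n^\pm-\mu^L.\tag{6}$$
In particular, (6) holds with $c_n=c_n(R)$ whenever $\mathrm{MR}\le M$ and $\mathrm{RR}\le R$.

(b) For every $x\in[\theta_n^-,\theta_n^+]$, there are outcome laws $K_j$ with means $r(j)$ such that, for $Q=Q_{n,c_n}$,
$$\sum_jQ^H(j)K_j=F_n,\qquad \max_jr(j)\le M\min_jr(j),\qquad \sum_jQ^L(j)r(j)=x.$$

Appendix A.2 proves both parts. Part (b) describes the populations that attain the bound. Take one unobserved network, directed or undirected, in which every unit of degree $n$ has $c_n$ neighbors, all shared. Draw from $K_j$ the potential outcome at $(d,g^H)$ with $j$ of these neighbors treated. In the large-population limit, this reproduces $F_n$, meets the restrictions, and gives $\theta_n=x$. Theorem 5 will establish a stronger form of sharpness.

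For comparison with (2) and (3), suppose that $M<\infty$, and use $Q_{n,c_n}$ to define
$$B_n^+=\max_j\frac{1+(M-1)t_j^L}{1+(M-1)t_j^H},\qquad B_n^-=\max_j\frac{1+(M-1)(1-t_j^H)}{1+(M-1)(1-t_j^L)}.$$

**Corollary 1 (Bounding Factors).** We have $\theta_n^-\ge\mu_n/B_n^-$ and $\theta_n^+\le B_n^+\mu_n$. Both are equalities for binary outcomes with $M\mu_n\le1$. If $c_n=c_n(R)$ with $R<\infty$, then
$$B_n^\pm\le\min\left\{B_0,\ 1+(M-1)\sqrt{2\Delta\log R}\right\}.\tag{7}$$

The proof is in Appendix A.3. Our interval is thus always contained in (3), which is contained in (2). For fixed $R,M>1$, its width is $O(\mu^H\sqrt\Delta)$, uniformly over networks, while $B$ and $B_0$ do not depend on $\Delta$. The gain is therefore unbounded.

The same method improves (2) under other designs.

**Corollary 2 (Other Designs).** Suppose that $\mathrm{MR}\le M$ and $\mathrm{RR}\le R$, with $1<R<\infty$.

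(a) Under any design, (6) holds when $Q_{n,c_n}$ is replaced by $Q^H=(1,R)/(R+1)$ and $Q^L=(R,1)/(R+1)$.

(b) Suppose that $N_1$ units are treated by complete randomization. Let each unit have at most $n_*$ observed neighbors and at most $m_*$ unobserved neighbors in total. If $N_*=\min(N_1,N-N_1)-n_*-m_*>0$, put $\gamma=(1+n_*/N_*)^{m_*}$. Then $\theta_n^-/\gamma\le\theta_n\le\gamma\theta_n^+$, with caps $c_n(\gamma R)$.

Appendix A.4 gives the proof. With bounded degrees and $N_1/N\to p$, we have $\gamma\to1$ and eventually $c_n(\gamma R)=c_n(R)$. Complete randomization then has the same limiting bound as the Bernoulli design.

### 4.2 Bounds Based on the Overlap

Now suppose that there is one unobserved network. Its overlap with $\mathcal G$ is $\omega=N^{-1}\sum_ic_i/m_i$, where $0/0=0$. This is Egami's $\pi_{GU}$. His Theorem 3 gives $\text{Bias}=\lambda\omega\Delta$ when the unobserved spillover is linear and additive with slope $\lambda$. The next result needs no functional form. Write $\bar c$ and $\bar n$ for the means of $c_i$ and $n_i$, and $n_*=\max_in_i$.

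**Theorem 3 (Nonparametric Bias and Overlap).** Consider a Bernoulli design, one unobserved network, and outcomes in $[0,1]$.

(a) The bias satisfies
$$|\text{Bias}|\le\omega+\Delta\sqrt{\frac{\bar c\,\omega}{2e\,p(1-p)}}.$$

(b) Let the observed degrees be bounded and $\bar c>0$, and give every unit $b$ unshared neighbors. There are binary potential outcomes with $\tau=0$ for which, as $b\to\infty$,
$$\text{Bias}=\{1+o(1)\}\,\Delta\sqrt{\frac{\bar c\,\omega}{2\pi\,p(1-p)}}.$$
The ratio of the bound in (a) to this bias tends to $\sqrt{\pi/e}<1.08$.

(c) Suppose that the unobserved network is a uniformly random relabeling of an arbitrary network with mean degree $\bar m$. Averaging over the relabeling,
$$\mathbb E|\text{Bias}|\le\frac{\Delta\,\bar n\sqrt{\bar m}}{(N-n_*)\sqrt{e\,p(1-p)}}.$$

Parts (a) and (c) hold without Assumption 2 if the sum in (1) is restricted to the common support, as in Egami's definition.

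The proof is in Appendix A.5. Three points follow. First, because $\bar c\le\bar n$, the overlap alone suffices for a sensitivity analysis. Second, the worst-case bias at small overlap is of order $\sqrt\omega$, so the linear formula can understate it by an arbitrarily large factor. Third, part (c) quantifies Egami's finding that independently generated networks cause bias. With bounded observed degrees, that bias is $O(N^{-1/2})$ however dense the omitted network is, and $o(N^{-1/2})$ if $\bar m=o(N)$.

The restriction to one unobserved network matters. If a second one consists of the unshared ties of the first, then $U_i$ reveals the number of treated shared neighbors exactly, however small the overlaps are.

We can also combine a limit $\omega\le\omega_0$ with the restrictions of Theorem 2. For a profile $s=(n,c,m)$ with $c\le\min(m,c_n)$, let $P_s^H$ and $P_s^L$ be the convolutions of $Q_{n,c}^H$ and $Q_{n,c}^L$ with $\mathrm{Bin}(m-c,p)$. Choose shares $\nu_s\ge0$ of finitely many profiles. For each $j$ in the support of $P_s^H$, choose an outcome law $K_{s,j}$ with mean $r_s(j)$. Require
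$$\sum_{s\text{ of degree }n}\nu_s\sum_jP_s^H(j)K_{s,j}=w_nF_n,\qquad r_s(j)\le Mr_s(j'),\qquad\sum_s\nu_s\frac cm\le\omega_0.\tag{8}$$
Let $\tau_\omega^-$ and $\tau_\omega^+$ be the infimum and supremum of $\sum_s\nu_s\sum_jP_s^L(j)r_s(j)-\mu^L$ subject to (8). These are linear programs in the measures $\nu_sK_{s,j}$. The actual profile shares and within-profile outcome distributions are feasible and have objective value $\tau$. Hence $\tau_\omega^-\le\tau\le\tau_\omega^+$. Theorem 5(c) shows that this interval is sharp as well.

### 4.3 Inference and Optimality

Estimate $\bar F_n(y)$ by
$$\frac1{Nw_n}\sum_{i:n_i=n}\frac{\mathbf 1\{T_i=d,\ G_i=g^H,\ Y_i>y\}}{\Pr(T_i=d,\ G_i=g^H)},$$
and estimate $\mu_n$ by the integral of this function. Estimate $\mu^L$ by inverse probability weighting. Substitution in (5) and (6) gives $\hat\tau^\pm$.

Let $p_0$ be the smallest probability of either exposure over all units, and let $V$ be the number of distinct degrees. Let $\ell_*$ be the largest value of $\ell(0)$ over degrees. It is finite, and at most $R$ when $c_n=c_n(R)$. Finally, let $D_j$ be one plus the number of units that have $j$ as a neighbor in some network.

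**Theorem 4 (Confidence Interval).** In the setting of Theorem 2(a), suppose that outcomes lie in $[0,1]$ and $N^{-1}\sum_jD_j^2\le D^2$. For $\alpha\in(0,1)$, put
$$\varepsilon_N=\frac{(1+\ell_*)D\{\sqrt V+\sqrt{2\log(2/\alpha)}\}}{2p_0\sqrt N}.$$
With probability at least $1-\alpha$, both $|\hat\tau^\pm-\tau^\pm|\le\varepsilon_N$. On this event, $[\hat\tau^--\varepsilon_N,\ \hat\tau^++\varepsilon_N]$ contains $\tau$.

Appendix A.6 gives the proof. Egami (2021) left worst-case confidence intervals for future work. Theorem 4 provides one at the cost of a limit $D$ on the dependence among units.

Our interval uses only the outcome distributions at two exposures. Another procedure might learn more from the identities of treated neighbors or from correlations among outcomes. We now rule this out.

Take any sequence of observed networks with a fixed finite set of degrees, whose shares converge to positive limits $w_n$. Let $\mathbb P_N$ be the law of the data when there is no unobserved network and each $Y_i(d',g')$ is drawn independently from a fixed law $F_{n_i,d',g'}$ on $[0,1]$. Assume that each $F_n=F_{n,d,g^H}$ has positive mean. Compute all bounds from these laws and the limiting shares.

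An interval $I_N$ may be any function of $\mathcal G$, the treatments and the outcomes. Call it *valid* if it covers $\tau$ with probability at least $1-\alpha$ in every population that has one directed unobserved network and meets the stated restrictions.

**Theorem 5 (Optimality among All Procedures).** Fix $M>1$ and $\eta>0$.

(a) Under Bernoulli or complete randomization, let $I_N$ be valid under $\mathrm{MR}\le M$ and either the caps $c_n$ or $\mathrm{RR}\le R$. In the latter case set $c_n=c_n(R)$. Then
$$\liminf_N\ \mathbb P_N\{I_N\supseteq[\tau^-+\eta,\ \tau^+-\eta]\}\ge1-2\alpha.$$

(b) If $M=\infty$ and only the caps are imposed, the same conclusion holds under every design in which, given $T_i=d$ and $G_i=g^H$, each arrangement of treated observed neighbors is possible.

(c) Under a Bernoulli design, suppose that outcomes take finitely many values, each with positive probability under every $F_n$. Let $I_N$ be valid under $\mathrm{MR}\le M$, the caps, and $\omega\le\omega_0$, where $\omega_0>0$. Then
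$$\liminf_N\mathbb P_N\{\sup I_N\ge\tau_\omega^+-\eta\}>0,\qquad \liminf_N\mathbb P_N\{\inf I_N\le\tau_\omega^-+\eta\}>0.$$

The proof is in Appendix A.7. Parts (a) and (b) use only unobserved networks contained in $\mathcal G$, so they remain true under the dependence limit of Theorem 4. The interval in that theorem therefore has the smallest possible limit. Part (b) also bears on the choice of design: given a cap on shared neighbors, no design in this class identifies the ANSE more precisely than Bernoulli randomization.

## 5 Illustrations

**An online experiment.** Take $g^H=0.6$ and $g^L=0.4$, the contrast in Egami's Twitter simulation. Suppose that every unit has ten observed neighbors and that the outcome is binary, with $\mu^H=0.5$, $\mu^L=0.4$ and $M=1.5$. The table reports population bounds for each attainable $R>1$.

| $R$ | Shared neighbors | Egami's bound (2) | Benchmark (3) | Sharp bound (6) |
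|---|---|---|---|---|
| 1.5 | at most 1 | [−0.006, 0.207] | [0.062, 0.142] | [0.062, 0.142] |
| 2.5 | at most 2 | [−0.100, 0.305] | [0.021, 0.194] | [0.057, 0.147] |
| 5 | at most 3 | [−0.179, 0.388] | [−0.018, 0.254] | [0.038, 0.171] |
| 15 | at most 4 | [−0.236, 0.450] | [−0.049, 0.312] | [0.032, 0.179] |

The original bound never determines the sign, and the benchmark loses it at three shared neighbors. The sharp bound is positive throughout. Since Assumption 2 allows at most four shared neighbors, the last row also applies when $R=\infty$.

**A field experiment.** Egami's application in China compares one treated neighbor out of five with none. If assignment is idealized as Bernoulli, Theorem 1 shows that the risk ratio is infinite as soon as one neighbor is shared. The equal-support condition behind (2) then fails. Our bound still applies. With at most $c\le4$ shared neighbors, Corollary 1 gives
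$$\frac{\mu^H}{1+(M-1)c/5}-\mu^L\le\tau\le\frac{M\mu^H}{M-(M-1)c/5}-\mu^L.$$

## 6 Concluding Remarks

Randomization does not eliminate the bias from an unobserved network, but it limits the forms that this bias can take. We have used those limits to obtain the identified set of the ANSE and a confidence interval that converges to it.

Two questions remain. First, our bounds are valid for undirected networks, but Theorem 5 uses directed unobserved ties. Ties known to be symmetric induce correlations among outcomes, which might support further tightening. Second, the constants in Theorem 4 are conservative, and small experiments would benefit from an interval based on a limiting distribution.

## Appendix A: Proofs

Throughout, TV denotes total variation distance, normalized to lie in $[0,1]$.

### A.1 Proof of Theorem 1

**Part (b).** Choose a set $C$ of $c$ observed neighbors that includes all shared neighbors, and let $J$ count its treated members. Given either exposure, the treated observed neighbors form a uniform subset of the specified size. Thus $J$ has law $Q^H_{n,c}$ or $Q^L_{n,c}$.

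Given also $J=j$, the treated members of $C$ form a uniform $j$-subset. The treatments of unshared neighbors are independent of these and have the same law under both exposures. Since $U_i$ is a function of the two sets of treatments, its conditional law $\Gamma_i(\cdot\mid j)$ does not depend on the exposure. This proves (4).

**Part (a).** Take $c=c_i$. If $c\le n-k^H$, the support of $Q^H_{n,c}$ is $\{0,\dots,\min(c,k^H)\}$, which contains that of $Q^L_{n,c}$. Assumption 2 follows from (4).

For the converse, let $S$ be the sum of the coordinates of $U_i$. It is a linear function of treatments, with a positive weight on each shared neighbor. The smallest possible number of treated shared neighbors is $\max(0,c-n+k)$ when $k$ observed neighbors are treated. If $c>n-k^H$, this number is strictly larger at $k^H$ than at $k^L$. So is the smallest possible value of $S$, and Assumption 2 fails.

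Now let $c\le n-k^H$. For $j<\min(c,k^L)$,
$$\frac{\ell(j+1)}{\ell(j)}=\frac{k^L-j}{k^H-j}\cdot\frac{n-k^H-c+j+1}{n-k^L-c+j+1}<1,$$
and $\ell(j)=0$ for $j>k^L$. Hence $\ell$ is nonincreasing.

If $c>k^L$, the largest possible value of $S$ is strictly greater under the higher exposure, so the risk ratio is infinite. If $c\le k^L$, then (4) gives $\ell(c)\le P_i^L(u)/P_i^H(u)\le\ell(0)$. The all-zero value of $U_i$ forces $J=0$, and the all-one value forces $J=c$. Both extremes are therefore attained, and the risk ratio is $\max\{\ell(0),1/\ell(c)\}=R_n(c)$. ∎

### A.2 Proof of Theorem 2

We use the following form of Strassen's theorem (see Shaked and Shanthikumar 2007, Section 3.A). Suppose that integrable variables $X$ and $Y$ have equal means and that $\int_{1-t}^1F_X^{-1}\le\int_{1-t}^1F_Y^{-1}$ for all $t\in[0,1]$. Then they can be coupled so that $\mathbb E[Y\mid X]=X$. Note that $A(t)=\int_{1-t}^1F^{-1}$.

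**Lemma 1.** Consider all joint laws with $J\sim Q^H$ and $Y\sim F$ for which $r(j)=\mathbb E[Y\mid J=j]$ satisfies $\max r\le M\min r$. The values of $\sum_jQ^L(j)r(j)$ form exactly the interval $[\theta^-(Q,F),\theta^+(Q,F)]$.

*Proof.* The case $\mu=0$ is trivial. Assume that $\mu>0$ and $M<\infty$. For $M=\infty$, omit the two linear constraints below.

Since $\min r\le\mu\le M\min r$, the number $\beta=\min r/\mu$ lies in $[1/M,1]$. Let $E$ be an event determined by $J$, with probability $t$. Then
$$\mathbb E[Y\mathbf 1_E]=\int_0^\infty\Pr(Y>y,\ E)\,dy\le A(t).$$
Also $\mathbb E[Y\mathbf 1_E]\le M\beta\mu t$ and $\mathbb E[Y\mathbf 1_{E^c}]\ge\beta\mu(1-t)$. Together these give $\mathbb E[Y\mathbf 1_E]\le\Psi_\beta(t)$. Summation by parts yields
$$\sum_jQ^L(j)r(j)=\sum_j\delta_j\,\mathbb E[Y\mathbf 1\{J\le j\}],\qquad\delta_j\ge0.\tag{A1}$$
Taking $E=\{J\le j\}$ proves the upper bound. Taking $E=\{J>j\}$ proves the lower bound.

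For attainment, fix any $\beta\in[1/M,1]$. The function $\Psi_\beta$ is concave, with $\Psi_\beta(0)=0$ and $\Psi_\beta(1)=\mu$. It lies below $M\beta\mu t$ and below $\mu-\beta\mu(1-t)$, so all its chord slopes lie in $[\beta\mu,M\beta\mu]$. With $t_{-1}^H=0$, put
$$r(j)=\frac{\Psi_\beta(t_j^H)-\Psi_\beta(t_{j-1}^H)}{Q^H(j)}.$$
Then $r$ is nonincreasing, satisfies the ratio restriction, and has mean $\mu$ under $Q^H$. The integrated upper quantile function of $r(J)$ interpolates $\Psi_\beta$ linearly between the points $t_j^H$. By concavity it is at most $\Psi_\beta\le A$.

Strassen's theorem now gives $Y\sim F$ with $\mathbb E[Y\mid r(J)]=r(J)$. Take $Y$ conditionally independent of $J$ given $r(J)$. Then $\mathbb E[Y\mid J]=r(J)$, and (A1) equals $\sum_j\delta_j\Psi_\beta(t_j^H)$. The maximizing $\beta$ attains $\theta^+$.

The same argument with
$$r(j)=\frac{\Psi_\beta(1-t_{j-1}^H)-\Psi_\beta(1-t_j^H)}{Q^H(j)}$$
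attains $\theta^-$. The admissible joint laws form a convex set, so all intermediate values occur. ∎

**Proof of the theorem.** Fix $n$. For each profile $s$ of that degree, let $v_s$ be its share among units of degree $n$. Let $\Gamma_s$ be the kernel in (4) for one of its members, with $c=c_n$. It satisfies (4) for every member.

Draw a unit $I$ of degree $n$ uniformly, and draw $J\sim Q^H_{n,c_n}$ independently. Then draw $U$ from $\Gamma_s(\cdot\mid J)$, where $s$ is the profile of $I$, and set $Y=Y_I(d,g^H,U)$. By (4), $Y\sim F_n$ and $\theta_n=\sum_jQ^L_{n,c_n}(j)r(j)$, where
$$r(j)=\mathbb E[Y\mid J=j]=\sum_sv_s\sum_u\Gamma_s(u\mid j)\,\bar y_s(g^H,u).$$
Let $a_s$ be the minimum of $\bar y_s(g^H,u)$ over its support. For finite $M$, every $r(j)$ lies between $\sum_sv_sa_s$ and $M\sum_sv_sa_s$. Lemma 1 now gives (a). Part (b) is the attainment statement of the lemma, with $K_j$ the law of $Y$ given $J=j$. ∎

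### A.3 Proof of Corollary 1

Let $z$ be the maximum of $\sum Q^Lr/\sum Q^Hr$ over functions with $1\le r\le M$. The linear form $\sum(Q^L-zQ^H)r$ has maximum zero. This maximum is attained by setting $r=M$ where $\ell\ge z$ and $r=1$ elsewhere. Since $\ell$ is nonincreasing, $z=B_n^+$. Maximizing the reciprocal ratio gives $B_n^-$.

Lemma 1 now yields the two inequalities. If $M\mu_n\le1$, either extremal $r$, rescaled to mean $\mu_n$, is at most one. The laws $K_j=\text{Bernoulli}(r(j))$ then give equality for binary outcomes.

Next let $c=c_n(R)$. Write $t=t_j^H$. The risk ratio restriction gives $t_j^L\le\min\{Rt,\ 1-(1-t)/R\}$. Substitute this in the ratio defining $B_n^+$. The result is nondecreasing up to $t=1/(R+1)$, where it equals $B_0$, and nonincreasing afterward. The pair $(1-t_j^L,1-t_j^H)$ obeys the same constraints as $(t_j^H,t_j^L)$, so also $B_n^-\le B_0$.

The definitions give $B_n^\pm\le1+(M-1)\mathrm{TV}(Q^H,Q^L)$. To bound this distance, note that $c\le\min(k^L,n-k^H)\le n/2$. Reveal the $c$ treatments one at a time. After $t<c$ draws with $x$ treated, the next is treated with probability
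$$a=\frac{k^H-x}{n-t}\qquad\text{or}\qquad b=\frac{k^L-x}{n-t}$$
under the two exposures. Here $0<b<a<1$ and $a-b\le2\Delta$. The Kullback–Leibler divergence of this draw is at most its symmetrized version,
$$(a-b)\log\frac{a(1-b)}{b(1-a)}\le2\Delta\left\{\log\frac{k^H-t}{k^L-t}+\log\frac{n-k^L-t}{n-k^H-t}\right\}.$$
Summed over $t<c$, each logarithmic term is the logarithm of one of the two ratios defining $R_n(c)$. The chain rule and the data processing inequality give $\mathrm{KL}(Q^H\Vert Q^L)\le4\Delta\log R$. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{2\Delta\log R}$. ∎

### A.4 Proof of Corollary 2

**Part (a).** We use the two-point reduction familiar from differential privacy (Kairouz, Oh and Viswanath 2015). The probability laws
$$\Gamma_i(\cdot\mid0)=\frac{RP_i^L-P_i^H}{R-1},\qquad\Gamma_i(\cdot\mid1)=\frac{RP_i^H-P_i^L}{R-1}$$
satisfy (4) for the stated pair. The proof of Theorem 2(a) uses the design only through (4).

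**Part (b).** Given either exposure, the treatments inside and outside the observed neighborhood are independent uniform arrangements. The probability of a pattern on the unshared neighbors is a product of at most $m_*$ sequential sampling fractions. Their denominators do not depend on the exposure. Their numerators are at least $N_*$ and differ between exposures by at most $n_*$. Every pattern therefore has positive probability, and its two probabilities are within a factor $\gamma$.

Let $\tilde P_i^L$ be the law of $U_i$ when the observed neighbors follow the lower exposure and the unshared neighbors follow the higher one. It is pointwise within a factor $\gamma$ of $P_i^L$. The proof of Theorem 1 applies to $(P_i^H,\tilde P_i^L)$, whose risk ratio is at most $\gamma R$. Hence $c_i\le c_{n_i}(\gamma R)$.

In the definition of $\theta_n$, replace $P_i^L$ by the law $\tilde P^L$ of one representative of its profile. The proof of Theorem 2 places the resulting value in $[\theta_n^-,\theta_n^+]$. Since outcomes are nonnegative, $\theta_n$ is within a factor $\gamma$ of that value. ∎

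### A.5 Proof of Theorem 3

If Assumption 2 fails, define $Y_i(d,g^H,u)=Y_i(d,g^L,u)$ wherever $P_i^H(u)=0<P_i^L(u)$. Then (1) equals the sum over the common support. In either case,
$$\text{Bias}=\frac1N\sum_i\sum_uY_i(d,g^H,u)\{P_i^H(u)-P_i^L(u)\},\qquad|\text{Bias}|\le\frac1N\sum_i\mathrm{TV}(P_i^H,P_i^L).$$

Fix a unit with profile $(n,c,m)$. Put $b=m-c$ and $v=p(1-p)$, and let $Z\sim\mathrm{Bin}(b,p)$ count its treated unshared neighbors. Order the observed neighbors at random and treat the first $k$. Let $J_k$ be the resulting number of treated neighbors in the unobserved network.

Neighbor $k+1$ is shared with probability $c/n$. On that event, $J_{k+1}=J_k+1$ and $J_k=W_k+Z$, where $0\le W_k\le n$ is independent of $Z$. Otherwise $J_{k+1}=J_k$. Writing $\mathcal L$ for the law, we get
$$\mathcal L(J_{k+1})-\mathcal L(J_k)=\frac cn\{\mathcal L(W_k+Z+1)-\mathcal L(W_k+Z)\}.\tag{A2}$$
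By unimodality, $\mathrm{TV}(Z+1,Z)=a_b$, where $a_b=\max_z\Pr(Z=z)$. Summing (A2) over the $n\Delta$ steps gives
$$\mathrm{TV}(P_i^H,P_i^L)\le\Delta c\,a_b.\tag{A3}$$
Zeng (1998) proves that $a_b\le(2evb)^{-1/2}$ for all $b\ge1$ and $0<p<1$.

**Part (a).** Let $\omega_i=c/m$. For $b\ge1$, use $\min(1,x)\le\omega_i+(1-\omega_i)x$ to obtain
$$\mathrm{TV}(P_i^H,P_i^L)\le\omega_i+\frac bm\cdot\frac{\Delta c}{\sqrt{2evb}}\le\omega_i+\Delta\sqrt{\frac{c\,\omega_i}{2ev}}.$$
The final bound also holds for $b=0$, since then $\omega_i=1$ or $m=0$. Average over units and apply the Cauchy–Schwarz inequality.

**Part (b).** Let the outcome be one exactly when more than $\lfloor bp\rfloor$ neighbors in the unobserved network are treated. It does not depend on $g$, so $\tau=0$. By (A2) and the binomial local limit theorem, a unit's contribution to the bias is
$$\frac cn\sum_{k=k^L}^{k^H-1}\Pr(W_k+Z=\lfloor bp\rfloor)=\{1+o(1)\}\frac{\Delta c}{\sqrt{2\pi vb}}.$$
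The error is uniform because the $W_k$ are bounded. Also $\omega=\{1+o(1)\}\bar c/b$. This gives the formula and shows that $\omega$ is negligible relative to the bias.

**Part (c).** For all $b\ge0$, we have $a_b\le\{ev(b+1)\}^{-1/2}$. Given $m_i=m\ge1$, the unobserved neighborhood is a uniform $m$-subset of the other units. Conditioning on one shared neighbor gives
$$\mathbb E\frac{c}{\sqrt{b+1}}=\frac{nm}{N-1}\,\mathbb E\frac1{\sqrt{X+1}},$$
where $X$ counts successes in $m-1$ draws without replacement from $N-2$ objects, of which $N-1-n$ are successes. The identity $\binom ax/(x+1)=\binom{a+1}{x+1}/(a+1)$ and Vandermonde's formula give
$$\mathbb E\frac1{X+1}\le\frac{N-1}{m(N-n)}.$$
By Jensen's inequality, $\mathbb E[c/\sqrt{b+1}]\le n\sqrt m/(N-n)$. Insert this in (A3), use $\mathbb E\sqrt{m_i}\le\sqrt{\bar m}$, and average over units. ∎

### A.6 Proof of Theorem 4

Formula (5) is defined for any nonnegative integrable function $\bar F$. The quantities $\mu=\int\bar F$, $A(t)$ and $\mu-A(t)=\int(\bar F-t)_+$ are 1-Lipschitz in the $L^1$ norm. Since $\min\{M\beta t,1-\beta(1-t)\}\in[0,1]$, so are $\Psi_\beta(t)$ and $\mu-\Psi_\beta(t)$. Because $\sum_j\delta_j=\ell(0)$,
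$$|\hat\tau^\pm-\tau^\pm|\le\ell_*Z+|\hat\mu^L-\mu^L|,\qquad Z=\sum_nw_n\int_0^1|\hat{\bar F}_n(y)-\bar F_n(y)|\,dy.$$

Suppose that a function $f$ of independent variables changes by at most $h_j$ when variable $j$ changes, and put $\sigma^2=\sum_jh_j^2$. Then $\mathrm{Var}(f)\le\sigma^2/4$ and $\Pr(f>\mathbb Ef+x)\le e^{-2x^2/\sigma^2}$ (Boucheron, Lugosi and Massart 2013, Corollary 3.2 and Theorem 6.2).

Changing $T_j$ alters the contributions of at most $D_j$ units, each by at most $1/(Np_0)$. We may therefore take $h_j=D_j/(Np_0)$ for both $Z$ and $\hat\mu^L$, so that $\sigma\le D/(p_0\sqrt N)$. Splitting the affected units by degree gives $\sum_n\mathrm{Var}\{w_n\hat{\bar F}_n(y)\}\le\sigma^2/4$ for each $y$.

Unbiasedness and the Cauchy–Schwarz inequality now give $\mathbb EZ\le\sqrt V\sigma/2$ and $\mathbb E|\hat\mu^L-\mu^L|\le\sigma/2$. Each of the two errors thus exceeds $\sigma\{\sqrt V+\sqrt{2\log(2/\alpha)}\}/2$ with probability at most $\alpha/2$. A union bound completes the proof. ∎

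### A.7 Proof of Theorem 5

**Parts (a) and (b).** For each degree, take the laws $K_j$ that attain $\theta_n^+$ in Theorem 2(b). Replace them by $(1-\epsilon)K_j+\epsilon F_n$, where $0<\epsilon<\min(1,\eta/4)$. Their $Q^H$-mixture is still $F_n$, and the objective changes by at most $\epsilon$. Since $M>1$ and $\mu_n>0$, the ratio restriction now holds strictly.

Generate a population independently across units and independently of treatment. A unit $i$ of degree $n$ chooses a uniform $c_n$-subset $C_i$ of its observed neighbors as its unobserved neighborhood. Its potential outcome at $(d,g^H)$ with $j$ members of $C_i$ treated is drawn from $K_j$. At every other $(d',g')$, its outcome is drawn from $F_{n,d',g'}$ and does not depend on $u$. These draws are independent of $C_i$.

Condition on the entire treatment vector. Each observed outcome depends only on that unit's own draws, so the outcomes are independent. For a unit at $(d,g^H)$, the number treated in $C_i$ has law $Q^H_{n,c_n}$ because $C_i$ is uniform. Its outcome therefore has law $F_n$. Thus, under any design, the complete data have *exactly* the law $\mathbb P_N$.

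The population satisfies the caps and, under the stated designs, Assumption 2. In (a), the exposure laws are the pairs $Q_{n,c_n}$, so the risk ratio restriction holds. The profiles are the degree classes, and their mean potential outcomes converge to the means of the $K_j$. Hence $\mathrm{MR}\le M$ with probability tending to one.

The ANSE of this population is an average of independent bounded terms. Averaged over $C_i$, the number treated in $C_i$ under the lower exposure has law $Q^L_{n,c_n}$, again under any design. So $\tau$ converges in probability to a value of at least $\tau^+-\epsilon$.

Averaging the coverage guarantee over populations gives
$$\mathbb P_N\{\sup I_N>\tau^+-\eta\}\ge1-\alpha-o(1).$$
The same construction applies to $\tau^-$. A union bound proves the claim.

**Part (c).** Choose a feasible point of (8) whose objective is within $\epsilon$ of $\tau_\omega^+$. Mix each $K_{s,j}$ with $F_n$ as above. Also move a fraction $\epsilon$ of each degree class to the profile $(n,0,0)$, with outcome law $F_n$. The mean ratio and overlap restrictions are now strict, and the objective is at least $\tau_\omega^+-3\epsilon$.

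Each unit of degree $n$ independently draws a profile $s$ with probability $\nu_s/w_n$. It chooses $c$ of its observed neighbors and $m-c$ of its non-neighbors uniformly. It then draws potential outcomes as before, using $K_{s,j}$. There are finitely many profiles. By the law of large numbers, with probability tending to one the restrictions hold and $\tau>\tau_\omega^+-\eta$. If $\tilde{\mathbb P}_N$ is the resulting law of the data, the event $E_N=\{\sup I_N\ge\tau_\omega^+-\eta\}$ therefore satisfies $\tilde{\mathbb P}_N(E_N)\ge1-\alpha-o(1)$.

Let $\bar T$ be the treated fraction of the population, and put $\xi=|\bar T-p|+1/N$. Given the treatments, a unit's count of treated unshared neighbors is hypergeometric with a bounded number of draws. Comparison with sampling with replacement shows that it is within $O(\xi)$ of $\mathrm{Bin}(m-c,p)$ in total variation.

Conditional on the treatments, outcomes are independent under both laws. Their distributions differ only for units at $(d,g^H)$, and there by $O(\xi)$. Since each $F_n$ is positive on a finite set, the chi-square divergence for each unit is at most $C\xi^2$ for a constant $C$. The likelihood ratio of $\tilde{\mathbb P}_N$ to $\mathbb P_N$ thus has conditional second moment at most $\exp(CN\xi^2)$.

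Split on the event $\sqrt N|\bar T-p|\le x$. The Chebyshev and Cauchy–Schwarz inequalities give
$$\tilde{\mathbb P}_N(E_N)\le\frac1{4x^2}+e^{C(x+1)^2/2}\,\mathbb P_N(E_N)^{1/2}.$$
Choosing $x$ with $1/(4x^2)<1-\alpha$ shows that $\liminf_N\mathbb P_N(E_N)>0$. The lower endpoint is handled in the same way. ∎
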